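# One Branch Is Enough: The Complexity of Predicting Sample Budgets for Wide ReLU Surrogates of Programs on Random Bits

Claude

*Autonomous unpublished manuscript*

## Abstract

Training a neural surrogate of a program requires deciding how many examples each execution path needs. The Turaco analysis of Renda, Ding, and Carbin bounds this number from above, but its bound can be arbitrarily loose. We ask how precise any efficient analysis can be.

We answer this question for programs on $d$ uniformly random bits, with one infinitely wide two-layer ReLU network per path, trained on squared loss in the kernel regime. Let $n^*$ be the number of samples that a path needs to reach error $\epsilon$. An analysis must return a budget that suffices for error $2\epsilon$. With a single path, a randomized polynomial-time analysis returns at most $\mathrm{poly}(d/\epsilon)(n^*)^{1+\gamma}$, for any fixed $\gamma>0$. With one branch, staying within any fixed polynomial of $dn^*$ is PSPACE-hard, and polynomial space suffices for polynomial precision. For fixed $\epsilon$ and paths of constant frequency, a randomized polynomial-time analysis returns at most $\exp(O(\log^2(dn^*)))$, and lowering the exponent 2 is NP-hard. We also prove that, unless P = PSPACE, dividing samples evenly among paths has nearly the best worst-case overhead of any deterministic polynomial-time rule, when the permitted excess error is a small constant divided by the number of paths.

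## 1 Introduction

A *surrogate* is a model trained on a program's inputs and outputs and then used in its place. Examples are often expensive, so a programmer would like to know before training how many are needed and where to collect them.

### 1.1 Sample Budgets

Renda et al. [2023] propose to obtain this information by program analysis. They train one network per execution path. Their Turaco analysis bounds the sample complexity of each path, using results of Arora et al. [2019] and Agarwala et al. [2021] for wide ReLU networks. They then divide the samples so as to minimize the resulting bound on the error.

The bound is one-sided. Renda et al. report synthetic programs on which its looseness makes their allocation several times worse than an even split. They point to algebraic simplification and similar refinements as ways to gain precision. This leaves open whether any efficient analysis can track the number of samples that a path actually needs.

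### 1.2 Our Approach: The Limits of Budget Prediction

We treat budget prediction as a computational problem. Inputs are uniformly random bits, the loss is squared error, and the learner is the infinite-width kernel limit of the network behind the Turaco bound.

**Analyses.** The number of samples is governed by the polynomial degree needed to approximate the program on the inputs that follow the path. Our efficient analyses estimate this degree by running the program on pairs of nearby inputs. They never train a network.

**Hardness.** A path condition can include rare inputs that impose exponentially many linear constraints on the surrogate. We arrange for these constraints to simulate a polynomial-space computation and to control the cost of learning the common inputs. Budget prediction is therefore PSPACE-hard for loop-free programs with one branch. By comparison, checking an assertion in the same programs is in coNP.

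**Contributions.** In this setting, and for fixed target error, we present:

- An efficient analysis for a single path that is precise up to the power $1+\gamma$ and a factor polynomial in $d$ (Theorem 4.1).
- An efficient analysis for any path of constant frequency that at most squares $\log(dn^*)$, up to a constant factor, and a proof that any smaller exponent is NP-hard (Theorems 4.2 and 5.1).
- A proof that polynomial precision is attainable in polynomial space and is PSPACE-hard with one branch (Theorems 4.4 and 5.2).
- A proof that dividing samples among $c$ paths with overhead $c^{1-\gamma}$ and excess error $1/(100c)$ is PSPACE-hard. The even split has overhead $c$ (Theorem 5.3).

## 2 Example

The following program takes $d$ inputs in $\{\pm1\}$.

```
fun (y1, ..., yd) {
  s = y1 + ... + yd;
  if (9*d - s*s > 0) { out = y1 * ... * yd } else { out = 0 };
  return out
}
```

**The trace.** The first path computes parity. Learning parity on the whole cube takes $2^d/\mathrm{poly}(d)$ samples (Lemma 5.4). Any bound that reads only the trace, and holds for every input distribution, must be at least this large.

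**The path.** More than 97% of inputs follow the first path. On these inputs `s` takes at most $3\sqrt d+1$ values, and `s` determines the parity. Interpolation gives a polynomial of degree at most $3\sqrt d$ that is correct on the whole path. As a result, $2^{O(\sqrt d\log d)}$ samples suffice.

**Rare inputs.** This polynomial is enormous on the excluded inputs. Suppose that the path also admits a few inputs with extreme sums, selected by additional input bits. The surrogate must then switch the polynomial off on those inputs. Our reductions make it hard to decide whether a low-degree switch exists.

## 3 The Budget Prediction Problem

In this section we define the problem and relate it to a two-sided complexity measure.

### 3.1 Programs and Strata

A program maps $x\in\{\pm1\}^d$, where $d\ge2$, to $f(x)\in[-1,1]$. The *stratum* $A$ of a path is the set of inputs that follow it, which we assume is nonempty. Its *frequency* is $|A|/2^d$. The error of a function $u$ on the path is
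$$\mathrm{err}(u)=\mathbb E_{x\in A}\,(u(x)-f(x))^2 .$$

A *run* reveals the output and the path. Our upper bounds assume that a run takes time polynomial in the program's size. Our lower bounds use Turaco programs with only addition, multiplication, and negation, all of whose values are exact in floating point.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm under the uniform distribution on the whole cube. We write $\chi_S(x)=\prod_{i\in S}x_i$ and $\hat u(S)=\langle u,\chi_S\rangle$, and $\chi(y)$ for the product of all coordinates of $y$. A function has *order* at least $K$ if $\hat u(S)=0$ whenever $|S|<K$. Finally, $V_j=\sum_{i\le j}\binom di$.

### 3.2 The Learner

The network receives the unit vector $(x/\sqrt d,\,1)/\sqrt2$. Up to scale, the kernel of the infinitely wide two-layer ReLU network [Arora et al. 2019] is
$$\Theta(x,x')=\frac{t(\pi-\arccos t)}{\pi},\qquad t=\frac{1+x\cdot x'/d}{2}.$$
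Let $\|\cdot\|_\Theta$ be its reproducing kernel norm. Given independent uniform samples $x_i\in A$ and a weight decay $\lambda>0$, the learner minimizes
$$\sum_i(u(x_i)-f(x_i))^2+\lambda\|u\|_\Theta^2 .$$
For $\lambda=0$ it returns the interpolant of least norm, which is the limit of unregularized gradient descent.

Let $\mathrm{Err}(n)$ be the infimum of the expected error over all $\lambda\ge0$ and all sample sizes from $0$ to $n$. For $0<\epsilon\le 1/4$, the *true budget* $n^*=n^*(\epsilon)$ is the least $n\ge1$ with $\mathrm{Err}(n)\le\epsilon$.

An *analysis* receives the program, a path, and $\epsilon$, and returns a budget $\hat n$ in binary. It is *sound* if $\mathrm{Err}(\hat n)\le2\epsilon$. Its *precision* is an upper bound on $\hat n$ in terms of $n^*$.

### 3.3 A Two-Sided Complexity Measure

**Lemma 3.1.** *We have $\Theta(x,x')=\sum_S\mu_{|S|}\chi_S(x)\chi_S(x')$, where*
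$$\frac1{\Lambda V_j}\le\mu_j\le\frac1{V_j},\qquad \Lambda=C_0d^5,$$
*and $C_0$ is an absolute positive integer.*

Since $\|u\|_\Theta^2=\sum_S\hat u(S)^2/\mu_{|S|}$, the parts of $u$ of degree at most $K$ and at least $K$ satisfy
$$\|u_{\le K}\|_\Theta^2\le\Lambda V_K\|u\|^2,\qquad \|u_{\ge K}\|^2\le\|u\|_\Theta^2/V_K. \tag{1}$$

**Lemma 3.2.** *For every stratum:*

1. *Some $u$ has $\mathrm{err}(u)\le\mathrm{Err}(n)$ and $\|u\|_\Theta^2\le\Lambda n$.*
2. *For every $u$ and $n\ge1$, $\mathrm{Err}(n)\le1.21\,\mathrm{err}(u)+13\|u\|_\Theta^2/n$.*
3. *If $u=f$ on $A$, then training on $n\ge1$ samples with $\lambda=0$ has expected error at most $\Lambda\|u\|_\Theta^2/n$.*

In particular:
$$\text{if } \mathrm{err}(u)\le1.5\epsilon,\text{ then every positive budget }\hat n\ge100\|u\|_\Theta^2/\epsilon\text{ is sound.} \tag{2}$$
Appendix A proves both lemmas.

## 4 Sound and Precise Analyses

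In this section we present three analyses. Appendix C proves their guarantees.

### 4.1 A Single Path

The first analysis applies when $A$ is the whole cube. This covers branch-free programs, and also any program for which one network is trained on all inputs.

**Theorem 4.1.** *Let $A=\{\pm1\}^d$ and $0<\gamma\le1$. There is a randomized analysis that uses $d\log d\cdot(2/\epsilon)^{O(1/\gamma^2)}$ runs and, with probability at least $0.99$, returns a sound budget*
$$\hat n\le(d/\epsilon)^{O(1)}(n^*)^{1+\gamma}.$$

### 4.2 Arbitrary Paths

A *$b$-noisy copy* of an input flips each bit independently with probability $1/b$. Draw $x$ uniformly from $A$, and let $z$ be a $b$-noisy copy of $x$. Draw $b$-noisy copies of $z$ until one of them, $x'$, lies in $A$. Define the *roughness* of the path as
$$R(b)=\tfrac12\,\mathbb E\,(f(x)-f(x'))^2 .$$
Given a lower bound $\alpha$ on the frequency, the analysis has three steps.

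1. For $b=2,4,8,\dots$, estimate $R(b)$ to within $0.03\epsilon$.
2. Stop when the estimate is at most $1.36\epsilon$ or when $b\ge d$.
3. Set $K=\lceil b\ln(25/(\alpha\epsilon))\rceil$ and return $\hat n=\lceil100\Lambda V_K/\epsilon\rceil$.

**Theorem 4.2.** *On any path of frequency at least $\alpha$, this analysis uses $O(\alpha^{-1}\epsilon^{-2}\log^2d)$ runs in expectation. With probability at least $0.99$, its budget is sound and*
$$\log\hat n=O\!\left(\frac{\log(2/(\alpha\epsilon))}{(\alpha\epsilon)^2}\,\log^2\frac{dn^*}{\alpha\epsilon}\right).$$

**Soundness.** Low roughness means that $f(x)$ can be predicted from $z$. Averaging the predictor over the noise gives an approximation of $f$ whose high-degree terms are small.

**Precision.** For the converse we must control polynomials that may be enormous off the path. The following bound does so because it depends only on signs.

**Lemma 4.3.** *Let $p$ have degree at most $k$ and no zero on the cube. If $x$ is uniform and $z$ is a $b$-noisy copy, for an integer $b\ge2$, then $\Pr[p(x)p(z)<0]\le6k/\sqrt b$.*

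This is the asymptotic form of the conjecture of Gotsman and Linial [1994]. It is not our result (see Section 6). Appendix B gives a full proof.

### 4.3 Polynomial Space

**Theorem 4.4.** *For every path, a deterministic analysis using space polynomial in the program size and $\log(1/\epsilon)$ returns a sound budget $\hat n=O(d^5n^*/\epsilon)$.*

## 5 Hardness of Precise Analysis

In this section we prove lower bounds that apply to every analysis, including those that read the source code.

### 5.1 Results

The first two theorems take $\epsilon=1/4$. Both hold for loop-free programs with one `if` statement and a path of frequency at least $0.99$. Both also hold if the learner is restricted to $\lambda=0$.

**Theorem 5.1.** *For every fixed $\gamma\in(0,1]$, it is NP-hard to return a sound budget with $\log\hat n=O(\log^{2-\gamma}(dn^*))$.*

**Theorem 5.2.** *For every fixed $C\ge1$, it is PSPACE-hard to return a sound budget with $\hat n\le(dn^*)^C$.*

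We next consider the allocation problem of Renda et al. For a program with $c$ paths of frequencies $\alpha_i$, let
$$\mathrm{OPT}(n)=\min_{n_1+\dots+n_c\le n}\ \sum_i\alpha_i\,\mathrm{Err}_i(n_i).$$
Their two baselines have simple guarantees. An even split of $cn$ samples has error at most $\mathrm{OPT}(n)$. A split of $n/\delta$ samples by frequency has error at most $\mathrm{OPT}(n)+\delta$, because the paths with $n_i>\alpha_in/\delta$ have total frequency below $\delta$. At $\delta=1/(100c)$, neither guarantee can be improved by a power of $c$.

**Theorem 5.3.** *Fix $\gamma\in(0,1)$. Suppose that a deterministic polynomial-time algorithm, given a loop-free program with $c$ paths and $n$ in binary, always allocates at most $c^{1-\gamma}n$ samples with total error at most $\mathrm{OPT}(n)+1/(100c)$. Then P = PSPACE.*

### 5.2 Gadgets

A *gadget* is a circuit $g:\{\pm1\}^N\to\{-1,0,1\}$. Its *domain* is the set where $g\ne0$. A gadget is:

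- *$\eta$-regular* if it takes each of the values $\pm1$ with probability at least $(1-\eta)/2$.
- *$(k,H)$-easy* if some polynomial of degree at most $k$ equals $g$ on the domain and is bounded by $H\ge1$ on the cube.
- *$(K,\eta)$-hard* if some *witness* $\psi$ of order at least $K$ vanishes off the domain and has $\|\psi-g\|\le\eta$.

A gadget defines a program on any $d\ge N$ inputs. The program converts each input $x_i$ to the bit $(1+x_i)/2$ and evaluates the circuit, using $1-ab$ for NAND. It then branches once, on $g\ne0$, and returns $g$.

**Lemma 5.4.** *Let $g$ be $0.01$-regular, and consider the path $g\ne0$. If $g$ is $(k,H)$-easy, then $n^*(1/4)\le100\Lambda^2H^2V_k$, even with $\lambda=0$. If $g$ is $(K,0.01)$-hard, then $\mathrm{Err}(n)\le1/2$ requires $n\ge V_K/(16\Lambda)$.*

The next lemma turns the example of Section 2 into a construction. It converts an exact algebraic question about a rare set $Z$ into a question about constant error.

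**Lemma 5.5.** *Let $0<\eta\le1/2$, and let $1\le\omega\le K$ be integers with $2e^{-\omega^2/(8K)}\le\eta^2/16$. Let $T$ and $Z$ be disjoint subsets of a cube with $\Pr[T]\ge1-\eta^2/16$. For $y\in\{\pm1\}^{4K}$, define*
$$g(x,y)=\begin{cases}\chi(y)&\text{if }x\in T\text{ and }|\sum_iy_i|\le2\omega,\\ 1&\text{if }x\in Z,\\ 0&\text{otherwise.}\end{cases}$$
*Then $g$ is $\eta$-regular, and the following hold.*

1. *If some $p_0$ of degree at most $k_0$, with $|p_0|\le1$, equals $1$ on $T$ and $0$ on $Z$, then $g$ is $(k_0+2\omega,\ 3(8K)^{2\omega})$-easy.*
2. *If some $\psi_0$ of order at least $K$ equals $1$ on $T$, vanishes off $T\cup Z$, and has $\|\psi_0\|\le2^\omega\eta/4$, then $g$ is $(K,\eta)$-hard.*

The *composition* $g\circ g'$ applies $g'$ to $N$ disjoint blocks and then applies $g$ to the results. It is zero if any block evaluates to zero.

**Lemma 5.6.** *Let $g$ be $\eta$-regular on $N$ bits, with $\eta\le1/2$. Let $g'$ be $\eta'$-regular, with $\eta'\le\eta^22^{-4N-10}$. Then $g\circ g'$ is $2\eta$-regular, and the following hold.*

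1. *If the gadgets are $(k,H)$-easy and $(k',H')$-easy, then $g\circ g'$ is $(kk',\,2^NH(H')^N)$-easy.*
2. *If they are $(K,\eta)$-hard and $(K',\eta')$-hard, then $g\circ g'$ is $(KK',2\eta)$-hard.*

### 5.3 Encoding Polynomial Space

A *reachability instance* consists of a circuit $\mathrm{next}:\{\pm1\}^m\to\{\pm1\}^m$ and two states $s,t$, with $\mathrm{next}(t)=t$ and $t\notin\{s,\mathrm{next}(s)\}$. It *accepts* if iterating $\mathrm{next}$ from $s$ reaches $t$. Acceptance is PSPACE-hard, because states can be the configurations of a polynomial-space machine.

**Lemma 5.7.** *Fix $C'\ge1$. From a reachability instance one can construct, in polynomial time, a $0.01$-regular gadget that is $(k,2^k)$-easy if the instance rejects and $(K,0.01)$-hard if it accepts. The numbers $k$, $K$, and the number of bits $N$ depend only on $m$ and $C'$. They satisfy $m\le k$ and $C'k\le K\le N\le m^{O(1)}$.*

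Appendix D proves these lemmas. Appendix E derives the three theorems.

## 6 Related Work

**Sample complexity analysis.** Renda et al. [2023] introduce the allocation problem and an analysis that gives upper bounds. We know of no earlier precision guarantee or hardness result for that problem. Schaefer [1999] and Mossel and Umans [2002] study the complexity of computing and approximating the VC dimension of a succinctly described class. That quantity describes a whole class of targets, whereas ours describes one target and one learner.

**Kernel learning curves.** Ghorbani et al. [2021] show that kernel regression on the high-dimensional sphere learns polynomials degree by degree. Yang and Salman [2019] study the spectra of neural kernels on the cube, and Spigler et al. [2019] derive learning curves from spectra. Section 3.3 is a coarser form of this connection that holds for every stratum and sample size. Its upper bounds use leave-one-out arguments [Zhang 2003].

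**Estimating learnability.** Kong and Valiant [2018] and Blanc et al. [2020] estimate the accuracy of linear models and decision trees with fewer labels than training requires. Klivans et al. [2004] use noise stability to obtain low-degree approximations, as our soundness proof does.

**Sensitivity of threshold functions.** We recall the $O(k\sqrt b)$ bound on average sensitivity, and the operator argument of Appendix B, from a recent preprint. We believe it is due to OpenAI (2026), but could not confirm the reference. We therefore give the entire proof and claim no credit for it. The passage from average sensitivity to noise sensitivity is due to Peres, and appears for polynomial thresholds in Diakonikolas et al. [2010].

**Lower bound techniques.** Matching parity on the middle levels of the cube appears in Aspnes et al. [1994]. Lemma 5.6 is a variant of the dual block composition of Sherstov, Shi and Zhu, and Lee, surveyed by Bun and Thaler [2022]. The pruning argument for Theorem 5.3 follows the literature on bounded queries and self-reducibility [Amir et al. 2003].

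## 7 Assumptions and Limitations

**Inputs and learner.** Our theorems concern uniformly random bits, squared loss, and the kernel limit. They do not cover continuous inputs, such as those in the Turaco benchmarks, or networks that learn features.

**Size of the budgets.** The hard instances have superpolynomial budgets. For polynomial budgets, a given training configuration can be tested efficiently by running it.

**Worst-case scope.** The lower bounds assume that samples follow the input distribution within each stratum, as in the formulation of Renda et al. They do not contradict the gains measured on that paper's benchmarks.

**Constants.** Theorem 4.2 has a large constant in its exponent, and it weakens for rare paths and small errors. We report no experiments.

## 8 Conclusion

We determine how precisely an efficient analysis can predict the data needs of a wide ReLU surrogate on random bits. With one path, the exponent of the budget can be estimated almost exactly. With one branch, polynomial precision becomes as hard as any polynomial-space problem. For frequent paths and fixed error, a quadratic loss in the logarithm is efficiently attainable, and no smaller exponent is unless NP ⊆ BPP.

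## References

- A. Agarwala, A. Das, B. Juba, R. Panigrahy, V. Sharan, X. Wang, and Q. Zhang. 2021. One network fits all? Modular versus monolithic task formulations in neural networks. *ICLR*.
- N. Alon, O. Goldreich, J. Håstad, and R. Peralta. 1992. Simple constructions of almost k-wise independent random variables. *Random Structures & Algorithms*.
- A. Amir, R. Beigel, and W. Gasarch. 2003. Some connections between bounded query classes and non-uniform complexity. *Information and Computation*.
- S. Arora, S. Du, W. Hu, Z. Li, and R. Wang. 2019. Fine-grained analysis of optimization and generalization for overparameterized two-layer neural networks. *ICML*.
- J. Aspnes, R. Beigel, M. Furst, and S. Rudich. 1994. The expressive power of voting polynomials. *Combinatorica*.
- G. Blanc, N. Gupta, J. Lange, and L.-Y. Tan. 2020. Estimating decision tree learnability with polylogarithmic sample complexity. *NeurIPS*.
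- A. Borodin, S. Cook, and N. Pippenger. 1983. Parallel computation for well-endowed rings and space-bounded probabilistic machines. *Information and Control*.
- M. Bun and J. Thaler. 2022. Approximate degree in classical and quantum computing. *Foundations and Trends in Theoretical Computer Science*.
- I. Diakonikolas, P. Harsha, A. Klivans, R. Meka, P. Raghavendra, R. Servedio, and L.-Y. Tan. 2010. Bounding the average sensitivity and noise sensitivity of polynomial threshold functions. *STOC*.
- B. Ghorbani, S. Mei, T. Misiakiewicz, and A. Montanari. 2021. Linearized two-layers neural networks in high dimension. *Annals of Statistics*.
- C. Gotsman and N. Linial. 1994. Spectral properties of threshold functions. *Combinatorica*.
- A. Klivans, R. O'Donnell, and R. Servedio. 2004. Learning intersections and thresholds of halfspaces. *JCSS*.
- W. Kong and G. Valiant. 2018. Estimating learnability in the sublinear data regime. *NeurIPS*.
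- E. Mossel and C. Umans. 2002. On the complexity of approximating the VC dimension. *JCSS*.
- A. Renda, Y. Ding, and M. Carbin. 2023. Turaco: Complexity-guided data sampling for training neural surrogates of programs. *PACMPL* 7, OOPSLA2.
- M. Schaefer. 1999. Deciding the Vapnik–Červonenkis dimension is $\Sigma_3^p$-complete. *JCSS*.
- S. Spigler, M. Geiger, and M. Wyart. 2019. Asymptotic learning curves of kernel methods. arXiv:1905.10843.
- G. Yang and H. Salman. 2019. A fine-grained spectral perspective on neural networks. arXiv:1907.10599.
- T. Zhang. 2003. Leave-one-out bounds for kernel methods. *Neural Computation*.

## A The Complexity Measure

**Proof of Lemma 3.1.** We have $\Theta=t/2+t\arcsin(t)/\pi=\sum_{i\ge1}\kappa_it^i$. The coefficients are nonnegative and sum to $1$. Moreover, $\kappa_1=1/2$ and $\kappa_i=\Omega(i^{-3/2})$ for even $i$.

The number $t$ is the fraction of coordinates on which $x$ and $x'$ agree. Draw coordinates uniformly with replacement, and let $J_i$ be the set seen in the first $i$ draws. Let $J=J_i$, where $i$ is drawn independently with probability $\kappa_i$. Then $\Theta(x,x')$ is the probability that $x$ and $x'$ agree on $J$. The indicator of agreement is $2^{-|J|}\sum_{S\subseteq J}\chi_S(x)\chi_S(x')$, so
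$$\mu_{|S|}=\mathbb E\big[2^{-|J|}\,\mathbf 1[S\subseteq J]\big].$$
Thus $\mu_j$ is nonincreasing and $\sum_S\mu_{|S|}=1$, which gives $\mu_j\le1/V_j$.

Fix $1\le r\le d$. The expected time to see every coordinate is at most $d^2$, so $|J_i|$ reaches $r$ by time $2d^2$ with probability at least $1/2$. It then stays at $r$ for another step with probability at least $1/d$. One of these two times is even. Hence $\Pr[|J|=r]=\Omega(d^{-4})$, and for $j\le r$,
$$\mu_j\ge\Omega(d^{-4})\,2^{-r}\binom rj\Big/\binom dj .$$
For $1\le j\le d/2$, take $r=2j$ and use $4^{-j}\binom{2j}j\ge1/(d+1)$. For $j>d/2$, take $r=d$ and use $V_j\ge2^{d-1}$. Finally, $\mu_0\ge\kappa_1/2=1/4$. ∎

**Proof of Lemma 3.2.** The kernel matrix of the whole cube has eigenvalues $2^d\mu_j\ge1/\Lambda$. Thus $\|u\|_\Theta^2\le\Lambda\sum_xu(x)^2$, and the kernel matrix of any set of distinct points is at least $I/\Lambda$.

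*Part 1.* The function that equals $f$ on the sample and zero elsewhere has squared norm at most $\Lambda n$. The learner's output has no larger norm. The minimum of $\mathrm{err}$ over this compact ball is therefore at most $\mathrm{Err}(n)$.

*Part 2.* Draw $n+1$ samples, with kernel matrix $G$ and label vector $y$. By exchangeability, the expected error with $n$ samples is the expected mean square of the leave-one-out residuals. The full fit has residual vector $r=\lambda(G+\lambda I)^{-1}y$. By block inversion, the $i$th leave-one-out residual is
$$\frac{r_i}{\lambda[(G+\lambda I)^{-1}]_{ii}}.$$
Since $G_{ii}=1$, the denominator is at least $\lambda/(1+\lambda)$. Optimality gives $\sum_ir_i^2\le\sum_i(u(x_i)-y_i)^2+\lambda\|u\|_\Theta^2$. The expected error is thus at most
$$(1+1/\lambda)^2\left(\mathrm{err}(u)+\frac{\lambda\|u\|_\Theta^2}{n+1}\right).$$
Take $\lambda=10$.

*Part 3.* A repeated point has leave-one-out residual zero. Let $G$ now be the matrix of the distinct points, and let $a=G^{-1}y$. Each unrepeated point has residual $a_i/(G^{-1})_{ii}$, and $(G^{-1})_{ii}\ge1$. Finally, $\sum_ia_i^2\le\Lambda\,a^\top Ga\le\Lambda\|u\|_\Theta^2$. ∎

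## B Sensitivity of Polynomial Thresholds

**Proof of Lemma 4.3.** First let $p$ have degree at most $k$ and no zero on $\{\pm1\}^b$. Call an edge of this cube *sensitive* if $p$ changes sign across it. Let $\mathcal I$ be the average number of sensitive edges at a vertex. We show that $\mathcal I\le6k\sqrt b$.

*A grading.* In the Euclidean space of functions on the cube, let $U_j=\{\sqrt{|p|}\,q:\deg q\le j\}$, with $U_{-1}=\{0\}$. Let $\Pi_j$ project orthogonally onto $U_j\cap U_{j-1}^\perp$, which has dimension $\binom bj$. Put
$$M=\sum_j(j-b/2)\,\Pi_j .$$
For a matrix $X$, write $\|X\|_F^2=2^{-b}\sum_{x,y}X_{xy}^2$. Then $\|M\|_F^2=b/4$. Split this sum as $E_0+E_1+E_2$, according to whether $x$ and $y$ are at Hamming distance $0$, $1$, or at least $2$. Let $E_s$ be the part of $E_1$ that comes from sensitive edges.

*Coordinates.* Multiplication by $x_i$ is a symmetric orthogonal matrix $X_i$ that maps $U_j$ into $U_{j+1}$. Hence $\Pi_jX_i\Pi_l=0$ when $|j-l|>1$. Let $W=\exp(\sqrt{-1}\,\pi M/2)$. Since $\sin(\pi(j-l)/2)=j-l$ for $|j-l|\le1$,
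$$MX_i-X_iM=\frac{WX_iW^*-W^*X_iW}{2\sqrt{-1}}.$$
This matrix has operator norm at most $1$ and entries $M_{xy}(y_i-x_i)$. It follows that $M_{xy}^2\le1/4$ for $x\ne y$. Summing its squared $F$-norm over $i$ gives $E_1+2E_2\le b/4$, so $E_2\le E_0$.

The terms $1/4-M_{xy}^2$ on edges are nonnegative, and their normalized sum is $b/4-E_1\le2E_0$. Therefore
$$\mathcal I/4\le E_s+2E_0. \tag{3}$$

*Signs.* Let $P$ be multiplication by $\chi\cdot\operatorname{sgn}p$. The entries of $MP+PM$ equal $\pm2M_{xy}$ on the diagonal and on sensitive edges. So $Q=\|MP+PM\|_F^2$ is at least $4(E_0+E_s)$, and (3) gives $\mathcal I\le2Q$.

Because $P$ is orthogonal, the numbers $\|\Pi_jP\Pi_l\|_F^2$ form a probability distribution on pairs $(j,l)$, with both marginals $\mathrm{Binomial}(b,1/2)$. Put $\xi=j-b/2$ and $\xi'=l-b/2$. Then $Q=\mathbb E(\xi+\xi')^2$. Also, $\sum_x\chi pqq'=0$ whenever $\deg q+\deg q'+k<b$. Hence $\xi+\xi'\ge-k$ with probability one.

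Let $\Delta=\xi|\xi|+\xi'|\xi'|$, which has mean zero by symmetry of the binomial. If $\xi+\xi'\ge0$, then $(\xi+\xi')^2\le2\Delta$. Otherwise, both $|\Delta|$ and $(\xi+\xi')^2$ are at most $k(|\xi|+|\xi'|)$. In either case,
$$(\xi+\xi')^2\le2\Delta+3k(|\xi|+|\xi'|).$$
Since $\mathbb E|\xi|\le\sqrt b/2$, we get $Q\le3k\sqrt b$ and $\mathcal I\le6k\sqrt b$.

*Noise.* Now let $p$ be defined on $\{\pm1\}^d$. Assign each coordinate independently to one of $b$ blocks. Start from a uniform input and multiply each block by a uniform sign. Flipping one randomly chosen sign produces a $b$-noisy copy. As a function of the $b$ signs, $p$ has degree at most $k$. It therefore changes sign with probability at most $6k\sqrt b/b$. ∎

## C Proofs for the Analyses

We begin with a fact shared by the first two proofs. Suppose that the frequency is at least $\alpha$. Let $k$ be the least integer in $[1,d]$ with $V_k\ge100\Lambda n^*/(\alpha\epsilon)$, or $d$ if there is none. Take the function from Lemma 3.2(1) with $n=n^*$, and truncate it to degree $k$.

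By (1), the discarded part has mean square at most $\epsilon/100$ on $A$. Using $V_k\le(d+1)V_{k-1}$, we obtain a polynomial $p$ with
$$\deg p\le k,\qquad\mathrm{err}(p)\le1.21\epsilon,\qquad 2^k\le V_k\le\frac{100(d+1)\Lambda n^*}{\alpha\epsilon}. \tag{4}$$
Partial sums of a log-concave sequence are log-concave, and $V_0=1$. Hence
$$V_K\le V_k^{\max(1,K/k)}. \tag{5}$$

**Proof of Theorem 4.1.** Let $W(j)=\sum_{|S|>j}\hat f(S)^2$. Put $\theta=(e^{-1}+e^{-1-\gamma})/2$ and $r=\lceil50\gamma^{-2}\ln(20/\epsilon)\rceil$. For $1\le j\le d$, define
$$B_j(i)=\Pr\big[\mathrm{Binomial}(r,e^{-i/j})<\theta r\big].$$
By Hoeffding's inequality, $B_j(i)\le\epsilon/20$ for $i\le j$, and $B_j(i)\ge1-\epsilon/20$ for $i>(1+\gamma)j$.

The function $B_j(i)$ is a polynomial in $e^{-i/j}$ of degree at most $r$. The absolute values of its coefficients sum to at most $3^r$. Also,
$$\sum_S\hat f(S)^2e^{-a|S|/j}=\mathbb E\,f(x)f(z),$$
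where $z$ flips each bit of $x$ with probability $(1-e^{-a/j})/2$. The stated number of runs therefore estimates $\sum_S\hat f(S)^2B_j(|S|)$ to within $\epsilon/20$ for every $j$, with probability at least $0.99$. The estimates $\widehat W_j$ satisfy
$$W((1+\gamma)j)-\epsilon/10\le\widehat W_j\le W(j)+\epsilon/10 .$$

Take the first $j$ with $\widehat W_j\le1.4\epsilon$. Put $K=\lfloor(1+\gamma)j\rfloor$ and return $\lceil100\Lambda V_K/\epsilon\rceil$. Applying (1) and (2) to $f_{\le K}$ proves soundness. By (4) with $\alpha=1$, we have $W(k)\le1.21\epsilon$, so $j\le k$. Then (5) gives $V_K\le V_k^{1+\gamma}$, and (4) gives the precision. ∎

**Proof of Theorem 4.2.** Let $\mathcal T$ average a function over $b$-noisy copies. It multiplies $\chi_S$ by $(1-2/b)^{|S|}$. Given $z$, the points $x$ and $x'$ are independent and identically distributed. So, with $h(z)=\mathbb E[f(x)\mid z]$,
$$R(b)=\mathbb E(f(x)-h(z))^2=\min_v\mathbb E(f(x)-v(z))^2 .$$

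*Cost.* The point $z$ has density $\mathcal T\mathbf 1_A/\Pr[A]$, and finding $x'$ takes $1/\mathcal T\mathbf 1_A(z)$ trials on average. One pair therefore costs $O(1/\alpha)$ runs in expectation. There are $O(\log d)$ rounds. With $O(\epsilon^{-2}\log d)$ pairs per round, all estimates are accurate with probability at least $0.99$.

*Soundness.* If $b\ge d$, then $K\ge d$, and we apply (1) and (2) to $f\mathbf 1_A$. Otherwise $R(b)\le1.39\epsilon$, and Jensen's inequality gives $\mathrm{err}(\mathcal Th)\le1.39\epsilon$. Since $|h|\le1$, the part of $\mathcal Th$ above degree $K$ has root mean square at most $e^{-2K/b}/\sqrt\alpha\le0.04\sqrt\epsilon$ on $A$. So $u=(\mathcal Th)_{\le K}$ has $\mathrm{err}(u)\le1.5\epsilon$ and $\|u\|_\Theta^2\le\Lambda V_K$. Apply (2).

*Precision.* Let $\bar p$ be the polynomial of (4), clipped to $[-1,1]$. For $x$ uniform on the whole cube, Lemma 4.3 gives
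$$\mathbb E(\bar p(x)-\bar p(z))^2\le2\int_{-1}^1\Pr\big[(p(x)-a)(p(z)-a)<0\big]\,da\le\frac{24k}{\sqrt b}.$$
Clipping does not increase the error. Taking $v=\bar p$ and conditioning on $x\in A$,
$$\sqrt{R(b)}\le1.1\sqrt\epsilon+\big(24k/(\alpha\sqrt b)\big)^{1/2}.$$
Once $b\ge(9600k/(\alpha\epsilon))^2$, we have $R(b)\le1.3225\epsilon$, and the analysis stops. Hence $K/k=O\big(k(\alpha\epsilon)^{-2}\log(2/(\alpha\epsilon))\big)$. By (4), both $k$ and $\log V_k$ are $O(\log(dn^*/(\alpha\epsilon)))$. Apply (5). ∎

**Proof of Theorem 4.4.** Let $G$ and $y$ be the kernel matrix and label vector of all of $A$. Then
$$\Phi(\tau)=\min_u\big(\mathrm{err}(u)+\tau\|u\|_\Theta^2\big)=\tau\,y^\top(G+\tau|A|I)^{-1}y .$$
For $i=0,1,\dots$, compute $\Phi(2^{-i})$ to within $0.1\epsilon$. At the first value that is at most $1.4\epsilon$, return $150\cdot2^i$. This budget is sound by (2). By Lemma 3.2(1), the search stops with $2^i\le7\Lambda n^*/\epsilon$. Lemma 3.2(2), applied to $f\mathbf 1_A$, gives $n^*=O(\Lambda2^d/\epsilon)$, so $i$ is polynomially bounded.

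Since $G\succeq I/\Lambda$, polynomially many bits per entry suffice. Determinants and inverses of integer matrices can be computed in space $O(\log^2L)$, where $L$ is the input length [Borodin et al. 1983]. Here $L$ is singly exponential, and each entry can be recomputed on demand in polynomial space. ∎

## D Proofs for the Gadgets

**Proof of Lemma 5.4.** In the easy case, (1) gives $\|p\|_\Theta^2\le\Lambda H^2V_k$, and Lemma 3.2(3) applies.

In the hard case, $\langle\psi,g\rangle\ge0.98$ and $\|\psi\|\le1.01$. Suppose that $\mathrm{err}(u)\le1/2$. Because $\psi$ vanishes off the domain,
$$\langle\psi,u\rangle\ge0.98-1.01\sqrt{1/2}>0.26. \tag{6}$$
By (1), $\langle\psi,u\rangle\le1.01\|u\|_\Theta/\sqrt{V_K}$. Thus $\|u\|_\Theta^2\ge V_K/16$, and Lemma 3.2(1) applies. ∎

**Proof of Lemma 5.5.** Let $Y=\{y:|\sum_iy_i|\le2\omega\}$. Let $I$ be a uniformly random set of $\omega$ coordinates of $y$, and put
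$$\beta(y)=\Pr_I\Big[\,\Big|\sum_{i\notin I}y_i\Big|\le\omega\Big].$$
Then $0\le\beta\le1$, and $\beta$ vanishes off $Y$. Hoeffding's inequality gives $\Pr[y\notin Y]\le\mathbb E(1-\beta)\le\eta^2/16$. So $g$ takes each sign with probability at least $(1-\eta^2/16)(1/2-\eta^2/16)\ge(1-\eta)/2$.

*Part 1.* On $Y$, the number of negative coordinates ranges over $2\omega+1$ consecutive integers. Lagrange interpolation in this number gives a polynomial $q$ of degree at most $2\omega$ that equals $\chi$ on $Y$. On the whole cube,
$$|q|\le\sum_{i=0}^{2\omega}\frac{(4K)^{2\omega}}{i!\,(2\omega-i)!}\le(8K)^{2\omega}.$$
The polynomial $1+p_0(x)(q(y)-1)$ has the required properties.

*Part 2.* Let $\phi=\chi\beta$. It is an average over $I$ of functions of norm at most $1$ whose Fourier coefficients lie on supersets of $I$. A fixed set of size less than $K$ contains $I$ with probability at most $4^{-\omega}$. So every $u$ of degree less than $K$ satisfies
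$$|\langle\phi,u\rangle|\le\Big(\mathbb E_I\sum_{S\supseteq I}\hat u(S)^2\Big)^{1/2}\le2^{-\omega}\|u\|.$$
Thus $\|\phi_{<K}\|\le2^{-\omega}$. Define
$$\psi(x,y)=\mathbf 1_T(x)\,\phi_{\ge K}(y)+\psi_0(x)\,\phi_{<K}(y).$$
Both terms have order at least $K$. For $x\in T$ we have $\psi=\phi$, which vanishes off $Y$. For $x\notin T\cup Z$ we have $\psi=0$. So $\psi$ vanishes off the domain. Finally,
$$\|\psi-g\|\le\|1-\beta\|+\sqrt{\Pr[Z]}+2^{-\omega}\|\psi_0\|\le3\eta/4.\qquad∎$$

**Proof of Lemma 5.6.** Each sign vector $(g'(x_1),\dots,g'(x_N))$ has probability between $2^{-N}(1-\eta')^N$ and $2^{-N}(1+\eta')^N$. This gives regularity. For Part 1, substitute the inner polynomial into the multilinear form of the outer one.

For Part 2, let $\psi$ and $\psi'$ be the witnesses, and put $\theta=g'\psi'$. Since $(g')^2\psi'=\psi'$, the function
$$\Psi=(\psi\circ g')\prod_i\theta(x_i)=\sum_S\hat\psi(S)\prod_{i\in S}\psi'(x_i)\prod_{i\notin S}\theta(x_i)$$
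vanishes off the domain of $g\circ g'$ and has order at least $KK'$.

We have $\|\theta-1\|\le\eta'+\sqrt{\eta'}\le2\sqrt{\eta'}$. By independence of the blocks,
$$\Big\|\prod_i\theta(x_i)-1\Big\|\le(1+2\sqrt{\eta'})^N-1\le4N\sqrt{\eta'}.$$
Also, $|\psi|\le2^{N/2}\|\psi\|\le2^{N/2+1}$. Therefore
$$\|\Psi-g\circ g'\|\le2^{N/2+1}\cdot4N\sqrt{\eta'}+(1+\eta')^{N/2}\eta\le2\eta.\qquad∎$$

**Proof of Lemma 5.7.** We first construct, for any $\eta=2^{-\ell}$, a gadget with $K=1.5k$ on $\mathrm{poly}(m,\ell)$ bits.

*Encoding states.* Put $L=m+2\ell+5$. Small-bias spaces [Alon et al. 1992] give, in polynomial time, sets $S_1,\dots,S_L\subseteq[r]$ such that the symmetric difference of every nonempty subfamily has size between $0.45r$ and $0.55r$. By repeating coordinates, we take $r$ to be a multiple of $40$ and at least a large constant times $L$.

For $x\in\{\pm1\}^r$, let $a(x)=(\chi_{S_1}(x),\dots,\chi_{S_L}(x))$. This vector is uniformly distributed. Every function of it has degree at most $0.55r$. Every mean-zero function of it has order at least $0.45r$.

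Take two blocks $x,x'\in\{\pm1\}^r$. If the last $2\ell+5$ entries of $a(x)$ are all $1$, let the state $v$ be its first $m$ entries. Otherwise let $v=s$. Define $v'$ from $x'$ in the same way, with default $t$. The laws $\rho$ and $\rho'$ of these states give every state probability at least $2^{-L}$. Put
$$T=\{(v,v')=(s,t)\},\qquad Z=\{v'=v\ \text{ or }\ v'=\mathrm{next}(v)\}.$$
These sets are disjoint, and $\Pr[T]\ge1-\eta^2/16$. We apply Lemma 5.5 with $K=0.9r$ and $\omega=r/40$. Our choice of $r$ ensures its tail condition, and also that $2^{2L}\le2^\omega\eta/4$.

*Rejecting instances.* Let $\sigma(v)=0$ if the orbit of $v$ reaches $t$, and $\sigma(v)=1$ otherwise. Then $p_0=\sigma(v)-\sigma(v')$ is $1$ on $T$ and $0$ on $Z$, and has degree at most $0.55r$. The gadget is easy with $k=0.6r$.

*Accepting instances.* Let $s=v_0,\dots,v_J=t$ be the orbit up to its first visit to $t$. These states are distinct, and $J\ge2$. Define a matrix $\Gamma$, zero elsewhere, by
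$$\Gamma(v_0,v_J)=1,\qquad\Gamma(v_i,v_{i+1})=-1\ \ (0\le i<J),\qquad\Gamma(v_i,v_i)=1\ \ (0<i<J).$$
Every row and every column sums to zero. Put
$$\psi_0=\Gamma(v,v')\,\frac{\rho(s)\rho'(t)}{\rho(v)\rho'(v')}.$$
This function equals $1$ on $T$, vanishes off $T\cup Z$, and is bounded by $2^{2L}$. Its conditional mean given either block is zero. Each of its Fourier terms is therefore nonconstant in both $a(x)$ and $a(x')$, so its order is at least $0.9r$. The gadget is $(K,\eta)$-hard.

*Amplification.* Choose a constant $j\ge1$ with $1.5^j\ge C'$. Start with the gadget for $\eta=2^{-j-7}$. Compose it on the inside with $j-1$ further gadgets for the same instance, choosing each parameter $\eta'$ as Lemma 5.6 requires. Each step increases the circuit size, $N$, and $\log H$ only polynomially.

Finally, compose with parity on $r'$ bits, which is $0$-regular, $(r',1)$-easy, and $(r',0)$-hard. This multiplies $k$ and $K$ by $r'$, while the resulting bound $H$ does not depend on $r'$. A polynomial $r'$ therefore gives $k\ge m$ and $H\le2^k$. The final value of $\eta$ is $2^{-7}<0.01$. ∎

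## E Proofs of the Hardness Theorems

**Proof of Theorem 5.1.** Take a 3-CNF formula on $m\ge2$ variables. Put $\omega=128m$, $K=128m^2$, and $\eta=0.01$. Let $a\in\{\pm1\}^{m+18}$ list the parities of $m+18$ disjoint blocks of $K$ bits.

Let $T$ be the event that the last $18$ entries of $a$ are not all $1$. Let $Z$ be the event that they are all $1$ and the first $m$ entries satisfy the formula. Lemma 5.5 applies and gives a program with $d=O(m^3)$ inputs.

If the formula is unsatisfiable, then $Z$ is empty, and we take $p_0=1$. Lemma 5.4 gives $\log(dn^*)=O(m\log m)$.

If it is satisfiable, choose a value $a^*$ of $a$ that lies in $Z$, and put
$$\psi_0=\mathbf 1_T-2^{m+18}\Pr[T]\,\mathbf 1[a=a^*].$$
This is a mean-zero function of $a$, so its order is at least $K$. Its norm is at most $2^{m+18}\le2^\omega\eta/4$. By Lemma 5.4, every sound budget is at least $2^K/(16\Lambda)=2^{\Omega(m^2)}$.

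Since $(m\log m)^{2-\gamma}=o(m^2)$, the assumed analysis distinguishes the two cases for large $m$. ∎

**Proof of Theorem 5.2.** Apply Lemma 5.7 with $C'=5C$, and take $d=N^2$. For large $m$ and any $d\ge N^2$,
$$100\,d\,\Lambda^24^kV_k\le d^{2k},\qquad V_K\ge(d/K)^K\ge d^{K/2}. \tag{7}$$
If the instance rejects, Lemma 5.4 gives $dn^*\le d^{2k}$, so $\hat n\le d^{2Ck}$. If it accepts, soundness gives $\hat n\ge d^{2.5Ck}/(16\Lambda)>d^{2Ck}$. ∎

**Proof of Theorem 5.3.** We decide quantified Boolean formulas of size $m_0$. Put $\nu=\lceil a\log_2m_0\rceil$ and $c_0=2^\nu$, where the constant $a$ is chosen below.

The main step is to eliminate a candidate. We are given at most $2c_0$ formulas of size at most $m_0$, and $c_0$ distinct candidates for their vector of truth values. We must find one candidate that is wrong.

*The program.* A machine with read-only input can check candidate $i$ in space $O(m_0+\log c_0)$. Apply Lemma 5.7 with $C'=5$ to each of these computations, using a common state length $m\ge m_0$. This gives gadgets $g_1,\dots,g_{c_0}$ with common parameters. Gadget $g_i$ is hard if candidate $i$ is correct, and easy otherwise.

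The program reads $\nu$ selector bits, a gadget input $x$, and $w\in\{\pm1\}^K$, padded to $d=(N+K+\nu)^2$ inputs. A chain of conditionals sends an input to path $i$ if the selector equals $i$ and $\chi(w)=g_i(x)$. That path returns $\chi(w)$, and its frequency lies between $0.99/(2c_0)$ and $1/(2c_0)$. One last path returns $0$ and needs no samples. Thus $c=c_0+1$.

For large $m_0$ we have $d\le m_0^{O(1)}$, with an exponent independent of $a$. Choose $a$ so that $c^\gamma>10^6\Lambda^2$.

*The optimum.* Let $n=1301\Lambda V_K$. Give $\lfloor V_K/c\rfloor$ samples to the path of each wrong candidate. By (1), (7), and Lemma 3.2(2), its error is $O(c\,d^{-k/2})\le1/(200c)$ for large $m_0$. Give $1300\Lambda V_K$ samples to the path of the correct candidate, if there is one. Since $\|\chi(w)\|_\Theta^2\le\Lambda V_K$, its error is at most $1/100$. Hence $\mathrm{OPT}(n)\le1/(100c_0)$, and the allocator's total error is at most $1/(50c_0)$.

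*The cost of the correct path.* Suppose that candidate $i$ is correct, and let $\psi$ be the witness for $g_i$. The function $\xi=\psi(x)(1+g_i(x)\chi(w))$ has order at least $K$ and satisfies $\|\xi\|^2\le2.05$. Put
$$\Psi=c_0\,\mathbf 1[\text{selector}=i]\,\xi .$$
This function equals $2c_0\psi$ on path $i$ and zero elsewhere. As in (6), every $u$ with error at most $1/2$ on this path has $\langle\Psi,u\rangle>1/4$.

The selector factor is a sum of all characters of $\nu$ bits, with coefficients $\pm1$. For $j<K+\nu$, we have $V_{j+1}\ge\frac{d-j}{j+1}V_j\ge\nu V_j$. Therefore
$$\sum_S\mu_{|S|}\hat\Psi(S)^2\le2.05\sum_{j=0}^{\nu}\binom\nu j\frac1{V_{K+j}}\le\frac6{V_K}.$$
Cauchy–Schwarz gives $\|u\|_\Theta^2\ge V_K/96$. By Lemma 3.2(1), error at most $1/2$ on this path requires at least $V_K/(96\Lambda)$ samples.

*Elimination.* Among the first $c_0$ paths, the one with the fewest samples receives at most $2c^{-\gamma}n<V_K/(96\Lambda)$. If its candidate were correct, the total error would exceed $0.99/(4c_0)>1/(50c_0)$. So its candidate is wrong.

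*Deciding formulas.* Given at most $2c_0$ formulas, build candidate vectors one coordinate at a time. Extend each candidate in both ways, and then eliminate candidates until fewer than $c_0$ remain. The true vector always survives.

Fewer than $c_0$ distinct vectors can be told apart by fewer than $c_0$ coordinates, which can be found greedily. It therefore suffices to evaluate the formulas at those coordinates. Each is a conjunction or disjunction of two formulas with one quantifier fewer. This leaves a single recursive call on at most $2c_0$ formulas. After at most $m_0$ levels no quantifiers remain, so the procedure runs in polynomial time. ∎
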